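# How many splits does it take to estimate the risk premium of a weak factor?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The four-split estimator of Anatolyev and Mikusheva (2018) recovers the risk premia of weak factors from first-pass regressions on four sub-samples, provided the errors contain no more missing factors than there are observed ones. We ask how many sub-samples are needed. For every $K$ we find the exact number of missing factors that $K$ sub-samples can tolerate under unrestricted heteroskedasticity over time. Two tolerate none. Three cover the whole range of the four-split estimator when at most one observed factor is strong, and four always tolerate at least two more missing factors than that estimator does. Above the threshold, no function of the first-pass estimates is consistent. Up to the threshold, a minimum-distance estimator attains the four-split rates without knowing the number of missing factors or which observed factors are weak. We provide standard errors, and we find the exact length of the shortest panel from which ex-post risk premia can be estimated.

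*Key words:* risk premia, weak factors, missing factors, sample splitting, identification, short panels.

*JEL classification codes:* C33, C38, C58, G12.

## 1 Introduction

The two-pass procedure of Fama and MacBeth (1973) estimates betas by time-series regressions and then regresses average returns on them. It breaks down when a factor is weak, that is, when its betas are no larger than their estimation errors (Kleibergen, 2009). If the errors are weakly correlated across assets, betas from one half of the sample can serve as instruments for betas from the other half (Jegadeesh, Noh, Pukthuanthong, Roll and Wang, 2019).

Anatolyev and Mikusheva (2018), henceforth AM, show that missing factors in the errors create a second bias. They remove both biases with four sub-samples. Two supply a regressor and a proxy for the missing loadings, and the other two supply instruments. The number $k_v$ of missing factors must be known, and it cannot exceed the number $k_F$ of observed factors.

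Are the number four and the bound $k_v\le k_F$ features of the problem, or only of this construction? We consider all estimators that use returns through the first-pass coefficients from $K$ sub-samples, and we find the largest $k_v$ for which one of them is consistent. With $k_2$ weak observed factors, the answer is zero for $K\le2$ and $\lfloor (k_F+k_2+1)/2\rfloor$ for $K=3$. For $K\ge4$ it solves an explicit quadratic inequality. In the specification of AM's application, with three strong factors and one weak factor, three splits tolerate three missing factors, four tolerate six, and five tolerate ten. Making an observed factor strong can only lower these numbers.

One estimator attains the threshold for every $K$. Applied to individual dates, it also settles the fixed-$T$ problem, where our impossibility result covers every estimator based on the full data. For $1\le k_v\le k_F+2$, the shortest usable panel has exactly $k_F+k_v+3$ dates.

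Other treatments of missing factors estimate them from a long panel of returns (Giglio and Xiu, 2021; Kong, 2023; Giglio, Xiu and Zhang, 2025). They use more than first-pass coefficients and do not address our question. For fixed $T$, Kim and Skoulakis (2018) and Raponi, Robotti and Zaffaroni (2020) work with weakly correlated errors. Kleibergen and Zhan (2025) allow unobserved factors and estimate a pseudo-true value. Fortin, Gagliardini and Scaillet (2026) apply classical factor analysis to short panels.

The reach of classical factor analysis is set by the bound of Ledermann (1937); see Shapiro (1985), Bekker and ten Berge (1997) and, for data in blocks, Stanton et al. (2024). Those results concern uniqueness of a whole covariance decomposition. Risk premia turn out to be estimable in cases where that decomposition is not unique.

We borrow two mathematical ideas. One is the count of quadrics through general subspaces by Carlini, Catalisano and Geramita (2012), which we adapt to real matrices with rank conditions. The other is the use of tangent hyperplanes to prove uniqueness, as in Chiantini and Ottaviani (2012).

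Sections 2 and 3 give the setting and the threshold. Section 4 shows that estimation is impossible above it. Section 5 constructs the estimator, Section 6 treats inference, and Section 7 treats short panels. All proofs are in Appendix A.

We write $\tau(x)=x(x+1)/2$, $x_+=\max\{x,0\}$ and $\langle A,B\rangle=\operatorname{tr}(A'B)$, with associated norm $\|\cdot\|$. "Almost every" (a.e.) refers to Lebesgue measure.

## 2 Formulation of the problem

Excess returns on assets $i=1,\dots,N$ at dates $t=1,\dots,T$ satisfy
$$
r_{it}=\lambda'\beta_i+(F_t-\mathbb EF_t)'\beta_i+v_t'\mu_i+e_{it}. \tag{1}
$$
The $k_F$ factors $F_t$ are observed, and the $k_v\ge1$ factors $v_t$ are missing. There are $k_1\ge0$ strong observed factors, with exposures $\beta_{1i}$ of order one, and $k_2\ge1$ weak ones, with exposures $\beta_{2i}$ of order $T^{-1/2}$. Other $k_F$-vectors are partitioned in the same way. Put $\varphi=\lambda-\mathbb EF_t$ and let $\overline F$ be the sample mean of $F_t$. The ex-post premium of Shanken (1992) is $\widetilde\lambda=\varphi+\overline F$, so the task is to estimate $\varphi$.

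**$K$-split procedures.** Divide the dates into $K$ non-random sets $T_1,\dots,T_K$ of asymptotically equal size. On each set, regress $r_{it}$ on $x_t=(1,F_t')'$. Let $Y_i^{(j)}=\sqrt T(\widehat\alpha_i^{(j)},\widehat\beta_i^{(j)\prime})'$ be the scaled coefficients, and stack them into $Y_i$. A *$K$-split procedure* is any estimator that is a function of $Y_1,\dots,Y_N$ and $F_1,\dots,F_T$. Average returns are such functions, so the two-pass estimator is a 1-split procedure and AM's estimator is a 4-split procedure.

Write
$$
m=k_F+1,\qquad d=k_2+1,\qquad n=Km,
$$
$$
L(\varphi)=(\varphi,I)',\qquad c(\varphi)=(1,-\varphi')',\qquad J=(I_m,\dots,I_m)',
$$
where $J$ is $n\times m$. Note that $c(\varphi)'L(\varphi)=0$. Equation (1) gives exactly
$$
Y_i=\sqrt T\,JL(\varphi)\beta_i+H_T\mu_i+U_i, \tag{2}
$$
where the $n\times k_v$ matrix $H_T$ and the vector $U_i$ are built like $Y_i$, with $v_t'$ and $e_{it}$ in place of $r_{it}$.

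**The threshold.** Let $s_K$ be the smallest positive integer $s$ with
$$
\tau(s)\ge K\tau(m)+\tau(d), \tag{3}
$$
and define
$$
\bar k(K)=\begin{cases}0,&K\le2,\\ \lfloor (k_F+k_2+1)/2\rfloor,&K=3,\\ Km-k_1-s_K,&K\ge4.\end{cases}
$$

| $k_F$ | $k_2$ | AM, four splits | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=6$ | $K=10$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 0 | 1 | 3 | 4 | 6 | 12 |
| 2 | 1 | 2 | 0 | 2 | 4 | 6 | 8 | 18 |
| 4 | 1 | 4 | 0 | 3 | 6 | 10 | 13 | 30 |
| 4 | 4 | 4 | 0 | 4 | 8 | 12 | 16 | 32 |

*Table 1: The number of missing factors allowed by AM's estimator, and the threshold $\bar k(K)$.*

## 3 Setup and assumptions

### 3.1 Model

The loadings $\gamma_i=(\beta_{1i}',\sqrt T\beta_{2i}',\mu_i')'$ are non-random. Let $\xi_i$ collect the entries of $\gamma_iU_i'$ and of $U_i^{(j)}U_i^{(j^*)\prime}$ for $j<j^*$. Let $D_N$ be block diagonal with blocks $N^{-1}\sum_iU_i^{(j)}U_i^{(j)\prime}$. Until Section 7, both $N$ and $T$ tend to infinity, with $K$, $k_F$ and $k_v$ fixed.

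**Assumption FACTORS.** $\sqrt T(\overline F-\mathbb EF_t)\Rightarrow\zeta\sim N(0,\Omega_F)$ with $\Omega_F\succ0$. Also $H_T\Rightarrow H$, where $H$ has a density.

**Assumption LOADINGS.** $\Gamma_N=N^{-1}\sum_i\gamma_i\gamma_i'\to\Gamma\succ0$, and $N^{-1}\sum_i\|\gamma_i\|^4$ is bounded.

**Assumption ERRORS.** $N^{-1/2}\sum_i\xi_i$, $D_N$ and $D_N^{-1}$ are $O_p(1)$.

### 3.2 Discussion of assumptions

Assumption LOADINGS is that of AM. Assumption FACTORS holds when the sub-sample averages of $x_tx_t'$ have nonsingular limits, and $F_t$ and $x_tv_t'$ obey non-degenerate central limit theorems. The density of $H$ matters for the following reason. Identification theorems in factor analysis usually exclude a null set of parameters. Here the null set consists of realizations of $H$, so no value of $(\lambda,\Gamma)$ is excluded.

For Assumption ERRORS, suppose that, given all factors, the vectors $(e_{1t},\dots,e_{Nt})'$ are independent over time, with mean zero and covariance matrices bounded in operator norm. Suppose also that $T(\sum_{t\in T_j}x_tx_t')^{-1}=O_p(1)$. Each coordinate of $U_i$, stacked over $i$, then has a conditional covariance matrix with operator norm $O_p(1)$, and different splits are conditionally independent. Hence $\sum_i\xi_i$ has conditional mean zero and conditional variance $O_p(N)$, and $D_N=O_p(1)$. The condition on $D_N^{-1}$ rules out degenerate noise.

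The blocks of $D_N$ are otherwise unrestricted. Idiosyncratic volatility may differ across sub-samples and may move with $F_t$. This is more permissive than AM's Assumption ERRORS(iii), under which average idiosyncratic variance is asymptotically uncorrelated with $F_t$.

## 4 Failure of procedures with too few splits

Let $\mathcal P$ be the following class of processes (1).

- The $F_t$ are i.i.d. uniform on $[-1,1]^{k_F}$, and the $v_t$ are i.i.d. standard gaussian and independent of them.
- Given the factors, the $e_{it}$ are independent $N(0,x_t'\Theta_jx_t)$ for $t\in T_j$, with $\Theta_j\succ0$.
- The premium $\lambda$ is arbitrary, and $\gamma_1,\gamma_2,\dots$ is any sequence satisfying Assumption LOADINGS.

Every member of $\mathcal P$ satisfies the three assumptions.

**Theorem 1.** *Suppose $k_v>\bar k(K)$. Let $N,T\to\infty$, with $N=O(T)$ if $k_1\ge1$. Then every $K$-split procedure is inconsistent for $\lambda_2$ under some member of $\mathcal P$. This holds even if the procedure knows $k_v$ and knows which factors are weak.*

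To see where (3) comes from, discard the $k_v$ directions of $\mathbb R^n$ occupied by the missing factors. Discard also the $k_1$ directions occupied by the strong betas. These have variance of order $T$, so their correlation with the noise is too small to be measured when $N=O(T)$. There remain
$$
s=Km-k_1-k_v
$$
directions and $\tau(s)$ second moments. The moments must separate $K$ noise covariance matrices of size $m$ from one signal matrix of size $d$.

This count is only a guide. For $K=3$ the noise subspaces can overlap, and the signal can be recoverable when the noise covariances are not. With $k_F=6$ and $k_2=1$, the count allows three missing factors, while $\bar k(3)=4$. The count also ignores that the signal matrix is singular, which saves one parameter. The proof shows that this saving never helps: when it makes the numbers of equations and unknowns equal, there is a second admissible solution with positive probability.

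**Remark.** Theorem 1 uses the freedom in $\Theta_j$, and it does not cover models that restrict the volatility process further. It also leaves open the case where $k_1\ge1$ and $N/T\to\infty$.

## 5 The $K$-split estimator of the risk premia

### 5.1 Idea of the solution

**One missing factor.** Regress $\widehat\alpha_i^{(1)}$ on $\widehat\beta_i^{(1)}$ and $\widehat\alpha_i^{(1)}-\widehat\alpha_i^{(2)}$. As in AM, the difference is a proxy for $\mu_i$. With coefficient $\varphi$ on $\widehat\beta_i^{(1)}$ and a suitable coefficient on the proxy, the residual contains only idiosyncratic noise from the first two splits. There are $k_F+1$ regressors, and the third split supplies $k_F+1$ instruments once its intercept $\widehat\alpha_i^{(3)}$ is counted. No fourth split is needed.

**Several missing factors.** By (2), the matrix $\widehat M=N^{-1}\sum_iY_iY_i'$ equals, up to terms linear in $N^{-1}\sum_i\xi_i$, a matrix of the form
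$$
\Sigma=JBJ'+GG'+D. \tag{4}
$$
Here $D$ is block diagonal and $G$ has $k_v$ columns. The matrix $B=L(\varphi)\Phi L(\varphi)'$ carries the part of the betas that is orthogonal to the missing loadings. Its kernel is spanned by $c(\varphi)$.

Let $f$ be a polynomial that vanishes on all matrices (4), like the tetrads and pentads of factor analysis (Drton, Sturmfels and Sullivant, 2007). Write $B=AA'$ with $A$ of size $m\times k_F$. Differentiating $f(\Sigma)=0$ in $A$ gives $J'\nabla f(\Sigma)JA=0$, so
$$
J'\nabla f(\Sigma)J\ \text{ is a multiple of }\ c(\varphi)c(\varphi)'.
$$
If the multiple is nonzero, then $\varphi$ is a ratio of polynomials in $\Sigma$, whether or not $G$ and $D$ are unique. We show that such an $f$ exists up to the threshold, after the strong betas are partialled out. The estimator does not need to compute $f$.

### 5.2 Algorithm

1. Compute $Y_i$ and $\widehat M$.
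2. For $k=0,1,\dots$, minimize $\|\widehat M^{-1/2}(\widehat M-\Sigma)\widehat M^{-1/2}\|$ over matrices (4), where $B\succeq0$ is singular, $G$ has $k$ columns, and $D\succeq0$ is block diagonal.
3. Let $\widehat k_v$ be the first $k$ for which the minimum is at most $N^{-1/4}$. Let $(\widehat B,\widehat G,\widehat D)$ be a corresponding global minimizer, with fitted matrix $\widehat\Sigma$.
4. Solve $\widehat Bc(\widehat\varphi)=0$ and set $\widehat\lambda=\widehat\varphi+\overline F$.
5. For $l=1,\dots,k_F$, let $\widehat Q_l$ minimize $\operatorname{tr}(Q\widehat MQ\widehat M)$ over symmetric $Q$ with zero diagonal blocks such that
$$
Q\widehat G=0,\qquad J'QJ\widehat B=\tfrac12c(\widehat\varphi)L_l(\widehat\varphi)', \tag{5}
$$
where $L_l$ is column $l$ of $L$. With $\widehat\psi_i=(Y_i'\widehat Q_lY_i)_{l=1}^{k_F}$, set $\widehat\Omega_\varphi=N^{-2}\sum_i\widehat\psi_i\widehat\psi_i'$.

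Step 2 uses the generalized least squares criterion of Browne (1974). The minimum exists because the three terms of (4) are positive semidefinite. The problem is not convex, but its dimension does not grow with $N$ or $T$. Step 5 is needed only for standard errors. Any quantity that is undefined in a given sample is set to zero.

### 5.3 Consistency

**Theorem 2.** *Let Assumptions FACTORS, LOADINGS and ERRORS hold, and let $k_v\le\bar k(K)$. As $N,T\to\infty$ at any relative rate, $P(\widehat k_v=k_v)\to1$ and*
$$
\sqrt{\min\{N,T\}}\begin{pmatrix}\sqrt T(\widehat\lambda_1-\widetilde\lambda_1)\\ \widehat\lambda_2-\widetilde\lambda_2\end{pmatrix}=O_p(1).
$$
*In particular, $\sqrt T(\widehat\lambda_1-\lambda_1)\Rightarrow N(0,\Omega_{F,11})$ and $\sqrt{\min\{N,T\}}(\widehat\lambda_2-\lambda_2)=O_p(1)$.*

The last two statements match those that AM obtain with four splits. Since $s=2m+d-1$ satisfies (3), we have $\bar k(4)\ge k_F+2$. Theorems 1 and 2 therefore give the following.

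**Corollary 1.** *A $K$-split procedure that is consistent under the three assumptions, at all relative rates of $N$ and $T$, exists if and only if $k_v\le\bar k(K)$. For $1\le k_v\le k_F$, the smallest sufficient number of splits is three if $2k_v\le k_F+k_2+1$, and four otherwise. Three splits suffice on this whole range if and only if $k_1\le1$.*

## 6 Inference using the $K$-split estimator

For standard errors we add high-level conditions modeled on those of AM.

**Assumption GAUSSIANITY.** $D_N\to^pD_0\succ0$, a constant. Jointly with the convergence in Assumption FACTORS, $N^{-1/2}\sum_i\xi_i\Rightarrow\xi\sim N(0,\Sigma_\xi)$ with $\Sigma_\xi\succ0$. The limits $\xi$, $\zeta$ and $H$ are independent.

**Assumption COVARIANCE.** $N^{-1}\sum_i\xi_i\xi_i'\to^p\Sigma_\xi$, and $\widehat\Omega_F$ is a consistent estimator of $\Omega_F$.

**Theorem 3.** *Add these two assumptions to those of Theorem 2. If $K=3$, suppose also that $k_v\le k_2$. Then $\sqrt{NT}(\widehat\lambda_1-\widetilde\lambda_1)$ and $\sqrt N(\widehat\lambda_2-\widetilde\lambda_2)$ converge jointly to a mixed gaussian limit, and*
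$$
(\widehat\lambda-\widetilde\lambda)'\widehat\Omega_\varphi^{-1}(\widehat\lambda-\widetilde\lambda)\Rightarrow\chi^2_{k_F},\qquad
(\widehat\lambda-\lambda)'\big(\widehat\Omega_\varphi+\widehat\Omega_F/T\big)^{-1}(\widehat\lambda-\lambda)\Rightarrow\chi^2_{k_F}.
$$
*The corresponding $t$-statistics are asymptotically standard gaussian.*

For tradable factors priced by the model, $\widetilde\lambda=\overline F$, and the first statistic is a specification test. The theorem covers the full range of Theorem 2 when $K\ge4$, and also when $K=3$ and all observed factors are weak. For $K=3$ and $k_2<k_v\le\bar k(3)$ we prove the rates of Theorem 2 but no limit law.

## 7 The shortest panel

Now fix $T$ and let $N\to\infty$, so that weak and strong factors are no longer distinguished. Let $Y_i=(r_{i1},\dots,r_{iT})'$, and let $X$, $F$ and $V$ have rows $x_t'$, $F_t'$ and $v_t'$. Then
$$
Y_i=XL(\varphi)\beta_i+V\mu_i+U_i,\qquad U_i=(e_{i1},\dots,e_{iT})'.
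$$
Run steps 1–4 with $X$ in place of $J$ and with $D$ diagonal. Read Assumptions LOADINGS and ERRORS with $\gamma_i=(\beta_i',\mu_i')'$ and with blocks of size one.

**Theorem 4.** *Let $(F,V)$ have a density, and let Assumptions LOADINGS and ERRORS hold. If*
$$
T>k_v\quad\text{and}\quad(T-k_v)(T-k_v+1)\ge2T+(k_F+1)(k_F+2), \tag{6}
$$
*then $P(\widehat k_v=k_v)\to1$ and $\sqrt N(\widehat\lambda-\widetilde\lambda)=O_p(1)$.*

*If (6) fails, no function of all returns and observed factors is consistent for $\widetilde\lambda$ throughout the class in which the factors are independent standard gaussian, the errors are independent $N(0,\sigma_t^2)$ with unknown $\sigma_t^2>0$, and Assumption LOADINGS holds.*

For $1\le k_v\le k_F+2$, condition (6) reads $T\ge k_F+k_v+3$. With four observed and four missing factors, 11 dates are necessary and sufficient. Ledermann's bound for an unrestricted eight-factor model requires 13 dates, and the four-split estimator cannot be computed with fewer than 20.

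## Appendix A: proofs

**Designs.** A *design* consists of a $\nu\times d$ matrix $J$, with $d\ge2$, and matrices $E_1,\dots,E_K$ with $\nu$ rows. For a $\nu\times k_v$ matrix $G$, define the linear map
$$
\mathcal L_G(Z,\dot G,C)=JZJ'+\dot GG'+G\dot G'+\sum_jE_jC_jE_j',
$$
where $Z$ and the $C_j$ are symmetric. Let
$$
\mathcal Q(G)=\{Q=Q':QG=0,\ E_j'QE_j=0\text{ for all }j\},
$$
$$
\mathcal Z(G)=\{Z:\mathcal L_G(Z,\dot G,C)=0\text{ for some }\dot G,C\}=\big(J'\mathcal Q(G)J\big)^\perp .
$$
Call $G$ *regular* if it maximizes the rank of $\mathcal L_G$. The design is *separating* if $\mathcal Z(G)=\{0\}$ for a.e. $G$. It is *confounded* if $\mathcal Z(G)$ contains an indefinite matrix for some regular $G$.

Any space of symmetric matrices of dimension at least two contains an indefinite matrix. Its unit sphere is connected, so it cannot be divided between the positive and negative semidefinite cones.

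Let $E_j$ now embed block $j$ in $\mathbb R^n$, and let $J$ be as in Section 2. Let $J_a$ consist of the $k_1$ columns of $J$ that belong to strong factors, and $J_b$ of the other $d$ columns. Let $\Pi_a$ select the strong coordinates of the first block. Let $\Pi_b$ map $\mathbb R^n$ onto $\mathbb R^{n-k_1}$ with kernel $\operatorname{range}J_a$. The *split design* consists of $\bar J=\Pi_bJ_b$ and the matrices $\Pi_bE_j$. Put
$$
h=T^{-1/2},\qquad \Xi_h=\begin{pmatrix}h\Pi_a\\ \Pi_b\end{pmatrix}.
$$
The matrix $\Xi_h$ is invertible for $h>0$. Subscripts $a$ and $b$ refer to its two groups of rows.

The dimension formula in the first lemma is a case of Theorem 3.2 of Carlini, Catalisano and Geramita (2012). We also need nonsingular solutions, so we give a proof by their method.

**Lemma 1.** *Let $s\ge2m+1$. Let $p_0,p_1,\dots$ be finitely many matrices of sizes $s\times n_j$, with $1\le n_j\le m$, and let $\kappa=\sum_j\tau(n_j)$. For a.e. $(p_j)$ the following hold.*

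*(i) The symmetric $Q$ with $p_j'Qp_j=0$ for all $j$ form a space of dimension $(\tau(s)-\kappa)_+$. Unless it is $\{0\}$, this space contains a nonsingular matrix.*

*(ii) If $\kappa\le\tau(s)$, then for a.e. $c$ there is a nonsingular symmetric $Q$ with $p_0'Qp_0=cc'$ and $p_j'Qp_j=0$ for $j\ge1$.*

**Proof.** All sets below are semialgebraic. Fix $Q$ of rank $\rho\ge1$ and $\epsilon_j\in\{0,1\}$. We bound the codimension of the set of $p_j$ with $\operatorname{rank}(p_j'Qp_j)=\epsilon_j$.

Suppose $p_j$ has rank $b$ modulo $\ker Q$, and put $u=n_j-b$. This has codimension $u(\rho-b)$. On a space where $Q$ is nonsingular, $y\mapsto y'Qy$ is a submersion at matrices of full column rank. The rank condition therefore adds codimension $\tau(b-\epsilon_j)$. It also requires $g=\rho-2b+\epsilon_j\ge0$, because the radical of the $b$-dimensional image lies in its $Q$-orthogonal complement. The total codimension is
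$$
u(\rho-b)+\tau(b-\epsilon_j)=\tau(n_j-\epsilon_j)-\big(\tau(u)-ug\big).
$$
With $\omega=\tau(s-\rho)/\tau(s)$ we have
$$
\tau(u)-ug\le\tau\big((u-g/2)_+\big)\le\tau\big((n_j-\rho/2)_+\big)\le\omega\,\tau(n_j).
$$
The first inequality follows by expansion, and the second from $u-g/2=n_j-(\rho+\epsilon_j)/2$. For $\rho<2n_j$, the third states that
$$
\Big(1-\frac{\rho}{2n_j}\Big)\Big(1-\frac{\rho}{2n_j+2}\Big)\le\Big(1-\frac\rho s\Big)\Big(1-\frac\rho{s+1}\Big),
$$
which holds because $s\ge2n_j+1$. The third inequality is strict whenever $\rho<s$.

Symmetric matrices of rank $\rho$ form a set of dimension $(1-\omega)\tau(s)$. Hence, for a.e. $(p_j)$, those that meet all the rank conditions form a set of dimension at most
$$
\tau(s)-\sum_j\tau(n_j-\epsilon_j)-\omega\big(\tau(s)-\kappa\big), \tag{7}
$$
and of strictly smaller dimension if $\rho<s$.

Take all $\epsilon_j=0$. If $\kappa\ge\tau(s)$, then (7) is nonpositive, so there is no line of solutions. If $\kappa<\tau(s)$, the solution space has dimension at least $\tau(s)-\kappa$. By (7) it has exactly this dimension, and its singular members form a set of smaller dimension. This proves (i).

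For (ii), part (i) shows that $Q\mapsto(p_j'Qp_j)_j$ is onto. For each $c$ the solutions thus form an affine space of dimension $\tau(s)-\kappa$. If they were all singular for a set of $c$ of positive measure, the singular solutions would fill a set of dimension $\tau(s)-\kappa+n_0$. This contradicts (7) with $\epsilon_0=1$ and all other $\epsilon_j=0$. $\square$

**Lemma 2.** *The split design is separating if $k_v\le\bar k(K)$, and confounded otherwise. If $k_v\le\bar k(K)$ and $s=n-k_1-k_v\ge2m+1$, then for a.e. $(c,G)$:*

*(a) $\mathcal L_G(Z,\dot G,C)=0$ implies $Z=0$ and $C=0$;*

*(b) some $Q\in\mathcal Q(G)$ has $\bar J'Q\bar J=cc'$ and $\ker Q=\operatorname{range}G$.*

**Proof.** If $s\le0$, then $\mathcal Q(G)=\{0\}$ for a.e. $G$, and the design is confounded. Let $s\ge1$.

*Step 1: reduction to unrestricted matrices.* For $G$ of full rank, let $\pi$ map $\mathbb R^{n-k_1}$ onto $\mathbb R^s$ with kernel $\operatorname{range}G$. Put $p_0=\pi\bar J$ and $p_j=\pi\Pi_bE_j$. Then $\mathcal Q(G)$ is identified with the space $\mathcal Q$ of symmetric $s\times s$ matrices with $p_j'Qp_j=0$ for $j\ge1$, and $\mathcal Z(G)$ equals $\mathcal Z=(p_0'\mathcal Qp_0)^\perp$.

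A list $(p_0,\dots,p_K)$ arises in this way exactly when $p=(p_1,\dots,p_K)$ is onto, the strong columns of $\sum_{j\ge1}p_j$ vanish, and its other columns form $p_0$. We claim that a.e. unrestricted list takes this form after replacing $p_j$ by $p_jg_j$, $j\ge1$, with $g_j$ invertible. This replacement changes neither $\mathcal Q$ nor $\mathcal Z$.

For a.e. $p$, the kernel of $p$ has dimension $k_1+k_v$ and projects to every block with rank at least $k_1$. Choose $k_1$ vectors in it whose projections to every block are independent. Use them as the strong columns of an $n\times m$ matrix with blocks $g_j$, and call its other columns $W$. For a.e. $W$ all the $g_j$ are invertible, and these $W$ yield a.e. value of $p_0=pW$. This proves the claim.

Consider the ranks of $Q\mapsto(p_j'Qp_j)_{j\ge0}$ and $Q\mapsto(p_j'Qp_j)_{j\ge1}$. Their difference is $\tau(d)-\dim\mathcal Z$. By the claim, their maxima over unrestricted lists are attained at some $G$, and hence at a.e. $G$. To prove separation it therefore suffices to show that $\mathcal Z=\{0\}$ for a.e. unrestricted list. To prove confounding it suffices to find an indefinite member of $\mathcal Z$ for a set of lists of positive measure. From now on the list is unrestricted, and null sets are discarded.

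*Step 2: $s\le2m$.* This includes all cases with $K\le2$. If $s\le m$, then $p_1$ is onto, so $\mathcal Q=\{0\}$ and the design is confounded. Otherwise put $q=s-m$, and let $A_j$ map $\mathbb R^s$ onto $\mathbb R^q$ with kernel $\operatorname{range}p_j$, for $j=1,2$. The pair $(A_1,A_2)$ maps onto $\mathbb R^{2q}$. The quadratic forms that vanish on both ranges are exactly $(A_1y)'W(A_2y)$, with $W$ any $q\times q$ matrix.

Let $K=2$. Then $q=d-k_v<d$, so there are independent vectors $y_j\in\ker(A_jp_0)$. The indefinite matrix $y_1y_1'-y_2y_2'$ lies in $\mathcal Z$.

Let $K\ge3$, and put $\ell=2s-3m\le q$. If $\ell\le0$, then $(A_1p_3,A_2p_3)$ maps onto $\mathbb R^{2q}$, so $\mathcal Q=\{0\}$. Otherwise its image is $\{(y,z):S_1y=S_2z\}$, where $S_1$ and $S_2$ are $\ell\times q$ of rank $\ell$. If $y'Wz$ vanishes there, then $W$ annihilates $\ker S_1$ on the left and $\ker S_2$ on the right. The forms that vanish on the first three ranges are thus those with $W=S_1'W_0S_2$, where $W_0$ is a skew-symmetric $\ell\times\ell$ matrix.

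For $K=3$, put $R_j=S_jA_jp_0$. The pair $(R_1,R_2)$ ranges over all pairs of $\ell\times d$ matrices, and
$$
\mathcal Z=\{Z:R_1ZR_2'\text{ is symmetric}\}.
$$
If $\ell\le d$, then $\dim\mathcal Z\ge\tau(d)-\tau(\ell-1)\ge d\ge2$, so the design is confounded. If $\ell\ge d+1$, let $R_1$ have ones in positions $(i,i)$, let $R_2$ have ones in positions $(i+1,i)$, and let all other entries be zero. Symmetry then gives $Z_{i,j}=Z_{i-1,j+1}$ for $1\le i,j\le d$, with entries out of range read as zero. Hence $\mathcal Z=\{0\}$ for this pair, and so for a.e. pair. Finally, $\ell=m+2d-2k_v$, so $\ell\ge d+1$ is equivalent to $k_v\le\bar k(3)$.

For $K\ge4$, put $R_j=S_jA_jp_4$, of size $\ell\times m$ with $\ell\le m$. The fourth block requires $R_1'W_0R_2$ to be skew-symmetric. For $R_1=(I_\ell,0)$ and $R_2=(\operatorname{diag}(1,\dots,\ell),0)$ this forces $W_0=0$, so it does for a.e. pair. Thus $\mathcal Q=\{0\}$. This agrees with the lemma, because (3) fails for $s\le2m$ and $K\ge4$.

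*Step 3: $s\ge2m+1$.* If $K=3$, then both (3) and $k_v\le\bar k(3)$ hold. If $K\ge4$, the two conditions are equivalent.

Suppose (3) holds. By Lemma 1(i), the map $Q\mapsto(p_j'Qp_j)_{j\ge0}$ is onto, which gives separation and (a). Lemma 1(ii) gives (b) for some $c$ and some regular $G$. On the regular set, the solutions $Q$ of the linear equations in (b) have a parametrization that is rational in $(c,G)$ and in free parameters. The function $\det(Q+GG')$ is not identically zero, so (b) holds a.e.

Suppose (3) fails. Lemma 1(i), applied without $p_0$, gives $\dim\mathcal Q<\tau(d)$, so $\mathcal Z\ne\{0\}$. If $\mathcal Q=\{0\}$ we are done. Otherwise $\mathcal Q$ contains a nonsingular $Q$. Its quadratic form vanishes on an $m$-dimensional subspace, so $Q$ has at least $m\ge d$ positive eigenvalues. For an open set of $p_0$ we then have $p_0'Qp_0\succ0$. Every nonzero matrix orthogonal to a positive definite matrix is indefinite. $\square$

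**Lemma 3.** *Let a design be separating, and put*
$$
\Psi(A,G,D)=JAA'J'+GG'+\sum_jE_jD_jE_j',
$$
*with $A$ of size $d\times(d-1)$. For a.e. $(A,G)$ and all symmetric $D_j$, there are a neighborhood $\mathcal U$ of $\Psi(A,G,D)$ and a polynomial map $w$ with the following property.*

*Let $\Sigma=P+\sum_jE_j\widetilde D_jE_j'\in\mathcal U$ with $P\succeq0$. Let $\mathcal S$ be a subspace of dimension at most $d-1+k_v$ that contains $\operatorname{range}P$ and $J\mathcal H$ for some hyperplane $\mathcal H\subset\mathbb R^d$. Then $\Sigma$ is in the image of $\Psi$, with the same $\widetilde D$, and*
$$
\dim\mathcal S=d-1+k_v,\qquad w(\Sigma)\perp\mathcal S,\qquad J'w(\Sigma)\ne0 .
$$
*Moreover, if $\Psi(\widetilde A,\widetilde G,\widetilde D)=\Psi(A,G,D)$, then $Q\widetilde G=0$ for every $Q\in\mathcal Q(G)$ with $J'QJA=0$.*

**Proof.** The orthogonal complement of the range of the differential of $\Psi$ is
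$$
\{Q\in\mathcal Q(G):J'QJA=0\}. \tag{8}
$$
We first show that, at a.e. point, every member of (8) is the gradient of a polynomial $f$ with $f\circ\Psi\equiv0$.

Let $\varrho$ be the maximal rank of the differential. Choose components $\Psi_1,\dots,\Psi_\varrho$ whose differentials are independent a.e. By Jacobi's criterion, real polynomials are algebraically dependent exactly when their differentials are everywhere linearly dependent. So each other component $\Psi_l$ satisfies a relation $f_l(\Psi_1,\dots,\Psi_\varrho,\Psi_l)\equiv0$ that involves its last argument. Choose $f_l$ of least degree in that argument. Its derivative in that argument is then nonzero at a.e. point. At such points the gradients of the $f_l$ are independent, and their number equals the dimension of (8), so they span it. Translating $f$ shows that the exceptional set does not depend on $D$.

A polynomial with $f\circ\Psi\equiv0$ has its gradient in the space (8) at every preimage. This proves the last assertion.

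Take $c\ne0$ with $c'A=0$. By separation, (8) contains a $Q$ with $J'QJ=cc'$. Let $f$ have this gradient, and set
$$
w(\Sigma)=\nabla f(\Sigma)Jc,\qquad \mathcal U=\{\Sigma:J'w(\Sigma)\ne0\}.
$$
Let $\Sigma$, $P$ and $\mathcal S$ be as in the statement. Separation implies that $J$ is injective, so $J\mathcal H$ has dimension $d-1$. Write $P=WW'$. Rotate the columns of $W$ so that some are independent modulo $J\mathcal H$ and the rest lie in $J\mathcal H$. There are at most $k_v$ columns of the first kind. Padding with zeros gives $\Sigma=\Psi(\widetilde A,\widetilde G,\widetilde D)$, with $\operatorname{range}\widetilde A\subset\mathcal H$ and $\operatorname{range}\widetilde G\subset\mathcal S$.

If $\widetilde G$ had a zero column, then $f(\Sigma+uyy')=0$ for all $y$ and all $u\ge0$, so $\nabla f(\Sigma)=0$. If $\widetilde A$ had rank below $d-1$, the same argument would give $J'\nabla f(\Sigma)J=0$. Both contradict $\Sigma\in\mathcal U$. Hence $\mathcal S$ has dimension $d-1+k_v$ and is spanned by the columns of $J\widetilde A$ and $\widetilde G$. By (8) at this preimage, $w(\Sigma)$ is orthogonal to all of them. $\square$

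In the split design, Lemma 3 holds for *every* $A$ of full rank and a.e. $G$. Likewise, Lemma 2(b) holds for every $c\ne0$ and a.e. $G$. To see this, apply one invertible $d\times d$ matrix to the non-strong coordinates of every block. This preserves the design and null sets of $G$, and it acts transitively on such $A$ and on such $c$.

**Lemma 4.** *Let a design be confounded, and let $\mathcal B$ be the manifold of positive semidefinite $d\times d$ matrices of rank $d-1$. There is a diffeomorphism $(B,G)\mapsto(B^\dagger,G^\dagger)$ between nonempty open subsets of $\mathcal B\times\mathbb R^{\nu\times k_v}$, and there are smooth symmetric $C_j^\dagger(B,G)$, such that $\ker B\ne\ker B^\dagger$ and*
$$
JBJ'+GG'=JB^\dagger J'+G^\dagger G^{\dagger\prime}+\sum_jE_jC_j^\dagger E_j'. \tag{9}
$$

**Proof.** Let $G_0$ be regular, with $Z_0\in\mathcal Z(G_0)$ indefinite. The rank of $\mathcal L_G$ is constant near $G_0$. So there is a smooth map $G\mapsto(Z(G),\dot G(G),C(G))\in\ker\mathcal L_G$ with $Z(G_0)=Z_0$. Follow the flow of the vector field $(Z(G),\dot G(G))$ on pairs $(B,G)$ with $B$ symmetric. The two ends of a trajectory satisfy (9), with $C_j^\dagger$ the integral of $C_j$.

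Start at $G_0$. In time $u$ the matrix $B$ changes by $Z_u=uZ_0+O(u^2)$, whatever its initial value. Fix a small $u>0$. Write $Z_u=Z^+-Z^-$ in terms of its positive and negative parts. Let $y_+$ and $y_-$ be unit eigenvectors for its largest and smallest eigenvalues, and put $R=I-y_+y_+'-y_-y_-'$.

The trajectory that starts at $B=Z^-+R$ ends at $Z^++R$. Both matrices lie in $\mathcal B$, with kernels spanned by $y_+$ and $y_-$ respectively. The set $\mathcal B$ is a hypersurface, with normal $yy'$ at a matrix whose kernel is spanned by $y$. For small $u$ we have $y_+'Z(G)y_+>0>y_-'Z(G)y_-$ along the trajectory, so both crossings are transversal. By the implicit function theorem, the flow defines a diffeomorphism between neighborhoods of the two crossings in $\mathcal B\times\mathbb R^{\nu\times k_v}$. The kernels remain distinct on small neighborhoods. $\square$

**Proof of Theorem 1.** In $\mathcal P$ we have $\lambda=\varphi$. Put a prior on $\mathcal P$ as follows. Set $\varphi_1=0$. Give $(\varphi_2,\Phi,\Theta_1,\dots,\Theta_K)$ a continuous density that is positive whenever $\Phi\succ0$ and all $\Theta_j\succ0$. Draw the $\gamma_i$ i.i.d. from $N(0,\operatorname{diag}(I_{k_1},\Phi,I_{k_v}))$. Assumption LOADINGS then holds almost surely.

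Given the factors and $(\varphi_2,\Phi,\Theta)$, the $Y_i$ are i.i.d. centered gaussian with covariance
$$
M(\theta)=TJ_aJ_a'+J_bBJ_b'+H_TH_T'+D,\qquad\theta=(B,H_T,D).
$$
Here $B=L(\varphi_2)\Phi L(\varphi_2)'\in\mathcal B$ and, with $S_j=\sum_{t\in T_j}x_tx_t'$,
$$
D_j=TS_j^{-1}\Big(\sum_{t\in T_j}x_tx_t'\,(x_t'\Theta_jx_t)\Big)S_j^{-1}.
$$
The linear map $\Theta_j\mapsto D_j$ converges in probability to a map $\mathcal T$. It is invertible, since $\mathbb E(x_t'\Theta x_t)^2>0$ for symmetric $\Theta\ne0$. The image $\mathcal C$ of the positive definite cone under $\mathcal T$ is an open cone of positive definite matrices. It therefore contains balls of any radius.

By Lemma 2 the split design is confounded. Define $\theta\mapsto\theta^\dagger$ by applying Lemma 4 to $(B,\Pi_bH_T)$, keeping $\Pi_aH_T$ fixed, and setting $D_j^\dagger=D_j+C_j^\dagger$. This is a diffeomorphism between open sets, and
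$$
\Pi_bM(\theta)\Pi_b'=\Pi_bM(\theta^\dagger)\Pi_b'.
$$
The coordinates $(\varphi_2,\Phi)$ cover an open dense part of $\mathcal B$. We can therefore choose a compact set $\mathcal K$ with nonempty interior, and $\eta>0$, such that on $\mathcal K$ all $D_j$ and $D_j^\dagger$ lie in $\mathcal C$ and $\|\varphi_2-\varphi_2^\dagger\|>2\eta$.

Given $F$, the matrix $H_T$ is gaussian and independent of $(\varphi_2,\Phi,\Theta)$, and its covariance has a positive definite probability limit. With probability tending to one, the density of $\theta$ given $F$ is thus bounded below on $\mathcal K\cup\mathcal K^\dagger$ by a fixed positive constant.

Uniformly on $\mathcal K$, both $\Xi_hM(\theta)\Xi_h'$ and $\Xi_hM(\theta^\dagger)\Xi_h'$ are within $O(h)$ of $\operatorname{diag}(I_{k_1},\Pi_bM(\theta)\Pi_b')$. That matrix is positive definite and does not depend on $T$. The Kullback–Leibler divergence $\mathrm{KL}$ between the two laws of $(Y_1,\dots,Y_N)$ is therefore $O(N/T)$, and it is zero if $k_1=0$. In either case it is bounded.

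The Bretagnolle–Huber inequality (see Tsybakov, 2009, Chapter 2) states that $P(\mathcal E)+P^\dagger(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $\mathcal E$. So for any $K$-split procedure $\check\lambda$, the sum
$$
P_\theta\big(\|\check\lambda_2-\varphi_2\|>\eta\big)+P_{\theta^\dagger}\big(\|\check\lambda_2-\varphi_2^\dagger\|>\eta\big)
$$
is bounded away from zero. Integrate over $\mathcal K$ and change variables in the second term. The prior probability of an error larger than $\eta$ stays bounded away from zero. If the procedure were consistent throughout $\mathcal P$, this probability would tend to zero by dominated convergence. $\square$

**Proof of Theorem 2.** *Step 1: normalization.* Subtracting $\varphi'\widehat\beta_i^{(j)}$ from each $\widehat\alpha_i^{(j)}$ replaces $\widehat\varphi$ by $\widehat\varphi-\varphi$ and leaves $\widehat k_v$ and $\widehat\psi_i$ unchanged. We may therefore assume $\varphi=0$.

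Let $\Delta_h=\operatorname{diag}(1,hI_{k_1},I_{k_2})$ and $J_*=\Xi_hJ\Delta_h^{-1}$. The matrix $J_*$ does not depend on $h$. It maps a vector with strong coordinates $y_a$ and other coordinates $y_b$ to $(y_a,\bar Jy_b)$. Replace $Y_i$, $B$ and $G$ by $\Xi_hY_i$, $\Delta_hB\Delta_h$ and $\Xi_hG$, keeping the same symbols. The criterion is unchanged, and the fitted matrix becomes
$$
\widehat\Sigma=\widehat P+\Xi_h\widehat D\Xi_h',\qquad\widehat P=J_*\widehat BJ_*'+\widehat G\widehat G'.
$$
The kernel vector in step 4 becomes $c(\varphi^*)$, where $\varphi^*=(\sqrt T\widehat\varphi_1',\widehat\varphi_2')'$.

Put
$$
\Lambda_N=(J_*L(0),\ \Xi_hH_T),\qquad P_N=\Lambda_N\Gamma_N\Lambda_N',\qquad M_N=P_N+\Xi_hD_N\Xi_h'.
$$
Then $P_N=J_*B_NJ_*'+G_NG_N'$, where
$$
G_N=\Lambda_N\Gamma_{N,\cdot\mu}\Gamma_{N,\mu\mu}^{-1/2},\qquad B_N=L(0)\Phi_NL(0)',
$$
and $\Phi_N$ is the Schur complement of $\Gamma_{N,\mu\mu}$ in $\Gamma_N$. The difference $\widehat M-M_N$ is linear in $N^{-1}\sum_i\xi_i$.

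It suffices to prove the claims along a further subsequence of any subsequence. By tightness and Skorokhod's representation, assume that $(H_T,D_N,N^{-1/2}\sum_i\xi_i)$ converges almost surely, with $D_N\to D_0\succ0$. We argue for a fixed realization, and use the subscript $0$ for limits. Then $\widehat M-M_N=O(N^{-1/2})$ and $M_N\to M_0=P_0+\Xi_0D_0\Xi_0'$.

Write $S(\Sigma)=\Sigma_{bb}-\Sigma_{ba}\Sigma_{aa}^{-1}\Sigma_{ab}$. Let $\bar\Gamma$ be the Schur complement of $\Gamma_{11}$ in $\Gamma$, and let $\bar L=(0,I_{k_2})'$. We have $M_{0,aa}=\Gamma_{11}$ and
$$
\begin{aligned}
S(M_0)&=(\bar J\bar L,\Pi_bH)\,\bar\Gamma\,(\bar J\bar L,\Pi_bH)'+\Pi_bD_0\Pi_b'\\
&=\bar JAA'\bar J'+\bar G\bar G'+\Pi_bD_0\Pi_b'.
\end{aligned} \tag{10}
$$
Here $A$ is non-random of rank $d-1$, and
$$
\bar G=(\bar J\bar L\bar\Gamma_{2\mu}+\Pi_bH\bar\Gamma_{\mu\mu})\bar\Gamma_{\mu\mu}^{-1/2}
$$
has a density. Hence $M_0\succ0$ and, by Lemma 2, Lemma 3 applies almost surely at $S(M_0)$.

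*Step 2: the fit.* At $k=k_v$ the minimized criterion is $O(N^{-1/2})$, because $M_N$ is feasible. Eventually, therefore, $\widehat k_v\le k_v$, and $\widehat\Sigma\to M_0$. Each $\Pi_bE_j$ is injective and all terms of $\widehat\Sigma$ are positive semidefinite, so $\widehat D$ is bounded. Consequently
$$
\Sigma^\circ:=\widehat P+\Xi_0\widehat D\Xi_0'=\widehat\Sigma+O(h)\to M_0 .
$$

*Step 3: the kernel is a smooth function of $\Sigma^\circ$.* Take $0\ne\widehat c\in\ker\widehat B$, and let
$$
\mathcal S=J_*\widehat c^{\,\perp}+\operatorname{range}\widehat G.
$$
This space contains $\operatorname{range}\widehat P$ and has dimension at most $k_F+\widehat k_v$. Put $R=\Sigma^\circ_{ba}(\Sigma^\circ_{aa})^{-1}=\widehat P_{ba}\widehat P_{aa}^{-1}$. Then $\mathcal S$ contains the graph of $R$, so
$$
\mathcal S=\{(y,Ry):y\in\mathbb R^{k_1}\}\oplus(\{0\}\times\mathcal S_b),\qquad\dim\mathcal S_b\le k_2+\widehat k_v .
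$$
The space $\mathcal S_b$ contains the range of $S(\widehat P)\succeq0$. It also contains $\bar J\mathcal H$ for a hyperplane $\mathcal H$ orthogonal to the non-strong coordinates of $\widehat c$. Since $S(\Sigma^\circ)=S(\widehat P)+\Pi_b\widehat D\Pi_b'$, Lemma 3 eventually gives $\widehat k_v=k_v$. It also gives $w=w(S(\Sigma^\circ))$ with $w\perp\mathcal S_b$ and $\bar J'w\ne0$.

The vector $(-R'w,w)$ is orthogonal to $\mathcal S$. Therefore
$$
\mathbf c(\Sigma^\circ):=J_*'\begin{pmatrix}-R'w\\ w\end{pmatrix}
$$
is nonzero and orthogonal to $\widehat c^{\,\perp}$, so it is proportional to $\widehat c$. The function $\mathbf c$ is smooth and nonzero near $M_0$.

The same argument applies to $M^\circ=P_N+\Xi_0D_N\Xi_0'$, and shows that $\mathbf c(M^\circ)$ is proportional to $c(0)$. Since $\widehat k_v=k_v$, we have $\Sigma^\circ-M^\circ=O(N^{-1/2}+h)$. So $\varphi^*$ is eventually well defined, and $\varphi^*=O(N^{-1/2}+h)$. This is the stated rate, because $\widehat\lambda-\widetilde\lambda=\widehat\varphi-\varphi$. The remaining claims follow from $\widetilde\lambda-\lambda=\overline F-\mathbb EF_t$. $\square$

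**Proof of Theorem 3.** The hypotheses give $s\ge2m+1$. We keep the normalization and the almost sure representation of the previous proof, extended to the quantities in the two new assumptions.

*Step 1: all parameters converge.* Let $(\widetilde B,\widetilde G,\widetilde D)$ be a limit point of $(\widehat B,\widehat G,\widehat D)$. Step 3 of the previous proof shows that $S(M_0)=\Psi(A_1,G_1,\widetilde D)$ for some $A_1$ and $G_1$. By Lemma 2(b) and the last assertion of Lemma 3, $\operatorname{range}G_1\subset\operatorname{range}\bar G$. Subtracting (10) and applying Lemma 2(a) gives $\widetilde D=D_0$. Hence $J_*\widetilde BJ_*'+\widetilde G\widetilde G'=P_0$.

The $b$-rows $G_{0b}$ of $G_0$ have a density, so Lemma 2(a) also holds at $G_{0b}$. It implies that $(\bar J,G_{0b})$ has full column rank, and so $(J_*,G_0)$ does too. Let the columns of $W$ span the orthogonal complement of $\operatorname{range}J_*$. Then $W'P_0W$ has rank $k_v$, which gives
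$$
\widetilde G\widetilde G'=P_0W(W'P_0W)^+W'P_0=G_0G_0',\qquad\widetilde B=B_0 .
$$
Rotate the columns of $\widehat G$ to minimize $\|\widehat G-G_N\|$. Then $\widehat G-G_N\to0$, and $G_N'(\widehat G-G_N)$ is symmetric.

*Step 2: rate.* Suppose that
$$
J_*ZJ_*'+\dot GG_0'+G_0\dot G'+\Xi_0C\Xi_0'=0, \tag{11}
$$
with $C$ block diagonal. The $bb$ block and Lemma 2(a) give $C=0$. Full column rank of $(J_*,G_0)$ then gives $Z=0$ and $\dot G=G_0W_0$ with $W_0$ skew-symmetric. If $G_0'\dot G$ is symmetric, then $W_0=0$. So the linear map in (11) is injective under our rotation convention, and uniformly so nearby. Since $\widehat\Sigma-M_N=O(N^{-1/2})$, we obtain
$$
(\widehat B-B_N,\ \widehat G-G_N,\ \widehat D-D_N)=O(N^{-1/2}),\qquad\varphi^*=O(N^{-1/2}).
$$

*Step 3: expansion.* In the rescaled coordinates, step 5 uses $J_*$ and $\varphi^*$, and the zero blocks become $E_j'\Xi_h'Q\Xi_hE_j=0$. This multiplies the strong coordinates of $\widehat\psi_i$ by $\sqrt T$, as it does those of $\widehat\varphi$.

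Put $\widehat c=c(\varphi^*)$ and $y_l=\widehat B^+L_l(\varphi^*)$. The second condition in (5) says that $J_*'QJ_*-(\widehat cy_l'+y_l\widehat c\,')/2$ is a multiple of $\widehat c\,\widehat c\,'$. By Step 2 and duality, the map
$$
Q\mapsto\big(J_*'QJ_*,\ (E_j'\Xi_0'Q\Xi_0E_j)_j\big)
$$
is onto when restricted to $\{Q:QG_0=0\}$. The constraint sets are therefore eventually nonempty and vary continuously. So $\widehat Q_l\to Q_l$, a function of $H$. By (5) the $Q_l$ are linearly independent, and $\Lambda_0'Q_l\Lambda_0=0$.

Eventually $\widehat D\succ0$. The first-order conditions of the minimum-distance problem then say that $\widehat M^{-1}(\widehat M-\widehat\Sigma)\widehat M^{-1}$ satisfies the homogeneous version of the constraints in step 5. Minimality of $\widehat Q_l$ thus gives $\langle\widehat Q_l,\widehat M-\widehat\Sigma\rangle=0$. Also $\langle\widehat Q_l,\widehat\Sigma\rangle=\frac12L_l(\varphi^*)'\widehat c=0$. Hence
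$$
\langle\widehat Q_l,\widehat M\rangle=0. \tag{12}
$$

Write $\widehat B=L(\varphi^*)\widehat\Phi L(\varphi^*)'$. By (5), the matrix $J_*'\widehat Q_lJ_*L(\varphi^*)$ equals $\frac12\widehat c$ times row $l$ of $\widehat\Phi^{-1}$. Using $L(0)=L(\varphi^*)-c(0)\varphi^{*\prime}$ and $\widehat Q_l\widehat G=0$, we find
$$
\langle\widehat Q_l,M_N\rangle=-(\widehat\Phi^{-1}\Phi_N\varphi^*)_l+O(N^{-1})=-\varphi_l^*+O(N^{-1}).
$$
Together with (12), this gives $\varphi^*_l=\langle\widehat Q_l,\widehat M-M_N\rangle+O(N^{-1})$. Define $\mathcal A_N$ by
$$
(\mathcal A_N\xi_i)_l=2\gamma_i'\Lambda_N'\widehat Q_l\Xi_hU_i+U_i'\Xi_h'\widehat Q_l\Xi_hU_i .
$$
Then
$$
\sqrt N\varphi^*=\mathcal A_NN^{-1/2}\sum_i\xi_i+o(1),\qquad\mathcal A_N\to\mathcal A(H).
$$

The matrix $\mathcal A$ has full row rank. Indeed, a vanishing combination of its rows corresponds to a combination $Q$ of the $Q_l$ with $\Lambda_0'Q\Xi_0=0$ and $\Xi_0'Q\Xi_0=0$. Since also $\Lambda_0'Q\Lambda_0=0$ and $(\Lambda_0,\Xi_0)$ is onto, $Q=0$.

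*Step 4: studentization.* We have $\widehat\psi_i=\mathcal A_N\xi_i+(\gamma_i'\Lambda_N'\widehat Q_l\Lambda_N\gamma_i)_l$. The mean square of the last term tends to zero, by $\Lambda_0'Q_l\Lambda_0=0$ and Assumption LOADINGS. So
$$
N^{-1}\sum_i\widehat\psi_i\widehat\psi_i'\to\mathcal A\Sigma_\xi\mathcal A'\succ0,
$$
which is the covariance of the limit $\mathcal A\xi$ given $H$. This proves the claims about $\widetilde\lambda$.

For $\lambda$, pass to a subsequence on which $\min\{N,T\}/N\to u_1^2$ and $\min\{N,T\}/T\to u_2^2$. Then $\max\{u_1,u_2\}=1$, and
$$
\operatorname{diag}\big(\sqrt TI_{k_1},\sqrt{\min\{N,T\}}\,I_{k_2}\big)(\widehat\lambda-\lambda)\Rightarrow\operatorname{diag}(0,u_1I_{k_2})\mathcal A\xi+\operatorname{diag}(I_{k_1},u_2I_{k_2})\zeta .
$$
Given $H$, this limit is gaussian with a positive definite covariance matrix. That matrix is the limit of $\widehat\Omega_\varphi+\widehat\Omega_F/T$ under the same scaling. The remaining claims follow. $\square$

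**Proof of Theorem 4.** Use the design with $J=X$, $d=m$, and $E_t$ the unit vectors of $\mathbb R^T$. Put $s=T-k_v$, so that (6) reads $s\ge1$ and $\tau(s)\ge T+\tau(m)$.

For $s\ge1$, pass to the quotient by $\operatorname{range}G$ as in Lemma 2. This gives vectors $p_1,\dots,p_T\in\mathbb R^s$ and $p_0=(p_1,\dots,p_T)X$. Almost every unrestricted list arises from some $(F,G)$ after rescaling the $p_t$. Indeed, $p_0=(p_1,\dots,p_T)\widetilde X$ for some $\widetilde X$ with no zero in its first column, and rescaling turns that column into ones. The relevant ranks are therefore maximal for a.e. $(F,G)$. We also use that a nonzero space of quadratic forms loses exactly one dimension when its members are required to vanish at a general vector.

*Suppose (6) holds.* Then $p_0$ is injective and imposes $\tau(m)$ independent conditions on $Q$. Each $p_t$ adds one more. So the design is separating for a.e. $F$, and the polynomial $f$ of Lemma 3 exists for a.e. $(F,A,G)$. The set of such points is Borel, being a union of semialgebraic sets over the degree of $f$.

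Affine changes of $F_t$ preserve this property, and they act transitively on matrices $A$ whose last $k_F$ rows are independent. The true $A=L(\varphi)\Phi^{1/2}$ is such a matrix, and the true $(F,G)$ has a density. Hence Lemma 3 applies almost surely.

Fix such a realization of $(F,V)$. Steps 2 and 3 of the proof of Theorem 2 now apply with no $a$-rows, and so with no $O(h)$ term. They apply along every sequence on which $D_N$, $D_N^{-1}$ and $N^{-1/2}\sum_i\xi_i$ are bounded. This gives the first claim.

*Suppose (6) fails.* If $s\le0$, then $\mathcal Q=\{0\}$. Otherwise $\dim\mathcal Q=(\tau(s)-T)_+<\tau(m)$. So $\dim\mathcal Z\ge2$, and $\mathcal Z$ contains an indefinite matrix, unless $\tau(s)=T+\tau(m)-1$.

In that remaining case $s>m$ and $\mathcal Z\ne\{0\}$. Let $Q_0=\operatorname{diag}(1,\dots,1,-1)$. The matrices $yy'$ with $y'Q_0y=0$ span the orthogonal complement of $Q_0$, whose dimension is at least $T$. Choose such vectors $p_1,\dots,p_T$ with the $p_tp_t'$ independent, and choose $p_0$ with $p_0'Q_0p_0\succ0$. For every nearby list, $\mathcal Q$ contains a matrix near $Q_0$. The nonzero members of $\mathcal Z$ are then indefinite.

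In all cases $\mathcal Z$ contains an indefinite matrix at some $(F,G)$ of maximal rank. By continuity, the design is confounded for an open set of $F$.

For each such $F$, repeat the proof of Theorem 1 with $k_1=0$, $H_T=V$, and a positive continuous prior density on $(\varphi,\Phi,\sigma_1^2,\dots,\sigma_T^2)$. The paired laws of the data are now identical. So for some $\eta(F)>0$, the conditional prior probability of an error larger than $\eta(F)$ is bounded away from zero uniformly in $N$. By Fatou's lemma, the prior expectation of $\min\{1,\|\check\lambda-\widetilde\lambda\|\}$ cannot tend to zero for any estimator $\check\lambda$. By dominated convergence, no estimator is consistent throughout the class. $\square$
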